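# The Exact Rate of Convergence of Vector Greedy Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Vector Weak Greedy Algorithm of Lutoborski and Temlyakov expands $N$ elements of a Hilbert space along one common sequence from a dictionary. We find its worst-case error on the class $\mathcal A_1(\mathcal D)$ up to absolute constants, for every number of steps $m$, number of elements $N$ and weakness parameter $t\in(0,1]$. The squared error is of order $Nm^{-\alpha}$, where $\alpha$ is given by an explicit equation involving only $2t/(1+\sqrt N)$. We also find the exact order in $m$ when the maximum in the selection rule is replaced by an arbitrary symmetric norm. Among these norms, only the Euclidean one preserves the rate of the scalar algorithm.

## 1 Introduction

When several functions are approximated from a redundant system, it is useful to employ the same elements of the system for all of them. An approximant of any linear combination of the functions is then available at no further cost. Lutoborski and Temlyakov [7] introduced the Vector Weak Greedy Algorithm (VWGA) for this purpose. We ask how much speed is lost by insisting on a common expansion.

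For one function and exact greedy selection, the rate has a long history. DeVore and Temlyakov [1] bounded the error on the convex hull of the dictionary by $m^{-1/6}$. Konyagin and Temlyakov [3] raised the exponent to $11/62$, and Sil'nichenko [8] raised it to $0.182\ldots$. Lower estimates were given by Livshitz and Temlyakov [6] and by Livshits [5]. Finally, Klusowski and Siegel [2] showed that Sil'nichenko's exponent cannot be increased.

For $N$ functions and weakness parameter $t$, the exponent obtained in [7] for the *squared* error is $t/(2N+t)$. Leviatan and Temlyakov [4] improved it to $t/(2\sqrt N+t)$. We are not aware of a published determination of the true exponent for any $N\ge2$.

We determine it here for all $N$ and $t$. Our upper and lower estimates differ by an absolute constant factor, with no $\varepsilon$ in the exponent and no loss depending on $N$ or $t$. Section 2 contains the statements. The upper estimate is proved in Section 3 and the lower estimate in Section 4.

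## 2 Vector Algorithms. Notation and Results

Let $H$ be a real Hilbert space. A dictionary $\mathcal D$ is a set of unit vectors with dense span in $H$. By $\mathcal A_1(\mathcal D)$ we denote the closed convex hull of $\mathcal D\cup(-\mathcal D)$.

In $\mathbb R^N$ we write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean product and norm, and $e_1,\dots,e_N$ for the standard basis. A space $X=(\mathbb R^N,\|\cdot\|_X)$ is called *symmetric* if its norm is invariant under permutations and sign changes of the coordinates and $\|e_i\|_X=1$. In that case $\|y\|_\infty\le\|y\|_X\le\|y\|_1$. The dual norm is $\|\cdot\|_{X^*}$.

For $F=(f^1,\dots,f^N)\in H^N$, $g\in H$ and $y\in\mathbb R^N$ put
$$[F,g]:=(\langle f^i,g\rangle)_{i=1}^N\in\mathbb R^N,\qquad yg:=(y^ig)_{i=1}^N\in H^N .$$

**Algorithm 1 (VWGA with selection norm $X$)** *Fix $t\in(0,1]$ and start from $F_0:=(f^1,\dots,f^N)$. Step $m\ge1$ has two parts.*

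1. *Choose $\varphi_m\in\mathcal D$ with*
$$\|[F_{m-1},\varphi_m]\|_X\ge t\sup_{g\in\mathcal D}\|[F_{m-1},g]\|_X .$$
2. *Set*
$$F_m=(f_m^1,\dots,f_m^N):=F_{m-1}-[F_{m-1},\varphi_m]\varphi_m .$$

The VWGA of [7] is the case $X=\ell_\infty^N$. We study
$$E_m(X,t):=\sup\sum_{i=1}^N\|f_m^i\|^2 ,$$
where the supremum is over all $H$, $\mathcal D$, $f^i\in\mathcal A_1(\mathcal D)$ and all realizations of the algorithm.

The rate obtained by Lutoborski and Temlyakov is as follows.

**Theorem 1** ([7, Theorem 8]) *For $0<t<1$,*
$$E_m(\ell^N_\infty,t)\le (N+mt^2)^{-t/(2N+t)}N^{(2N+3t)/(2N+t)}.$$

To describe the exact exponent, define for $\gamma>0$
$$x=x(\gamma):=(1+\gamma)^{1/(2+\gamma)},\qquad \mu(\gamma):=\min_{y\ge1}\,(y-1+y^{-1-\gamma})=x-1+x^{-1-\gamma}.$$
For $\eta\in(0,1]$ let $\gamma(\eta)$ be the root in $(0,6/5)$ of
$$T(\gamma):=\gamma\mu(\gamma)=\eta,\qquad\text{and put}\qquad \alpha(\eta):=\frac{\gamma(\eta)}{2+\gamma(\eta)} .\tag{1}$$
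Lemma 1 below shows that this root exists and is unique. In this notation the scalar result reads as follows, with $\alpha(1)=0.365\ldots$.

**Theorem 2** ([8], [2]) *For every $\varepsilon>0$,*
$$c(\varepsilon)m^{-\alpha(1)-\varepsilon}\le E_m(\mathbb R,1)\le Cm^{-\alpha(1)}.$$

Our main result is the following.

**Theorem 3** *There is an absolute constant $c>0$ such that for all $N\ge1$, $t\in(0,1]$ and $m\ge1$,*
$$cNm^{-\alpha}\le E_m(\ell_\infty^N,t)\le 5Nm^{-\alpha},\qquad \alpha=\alpha\Big(\frac{2t}{1+\sqrt N}\Big).$$

This exponent always exceeds $t/(1+\sqrt N+t)$, and hence exceeds those of [7] and [4]. As $N\to\infty$ it is asymptotic to $t/\sqrt N$, which is twice the exponent of [4].

We derive Theorem 3 from two statements about general selection norms. The norm enters the exponent through the number
$$\kappa(X):=\min_{y\ne0}\frac{|y|^2}{\|y\|_X\|y\|_{X^*}}\in(0,1].$$
Let $\kappa_n$ be the same number for the subspace of $X$ spanned by $e_1,\dots,e_n$, and let $\nu:=\min_{y\neq0}|y|/\|y\|_X$.

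**Theorem 4** *For symmetric $X$ and $t\in(0,1]$,*
$$E_m(X,t)\le 2N\Big(1+\frac{m\nu^2t^2}{N}\Big)^{-\alpha(t\kappa(X))}.$$

**Theorem 5** *Let $X$ be symmetric and $t\in(0,1]$. Let $A\ge1$ and $\beta\in(0,1/2]$ satisfy*
$$\kappa_n\le\kappa(X)+An^{-\beta},\qquad 1\le n\le N.\tag{2}$$
*Then there are $H$, $\mathcal D$, elements $f^1,\dots,f^N$, each the mean of two dictionary elements, and a realization of Algorithm 1 such that*
$$\|f^i_m\|^2\ge c(A,\beta)\,m^{-\alpha(t\kappa(X))},\qquad i=1,\dots,N,\quad m\ge1 .$$
*The constant $c(A,\beta)>0$ depends only on $A$ and $\beta$.*

Condition (2) always holds with $A=\sqrt N$ and $\beta=1/2$. Thus Theorems 4 and 5 give the exact order in $m$ for every symmetric norm. For $N=t=1$ they remove the $\varepsilon$ from Theorem 2. The proofs do not use Theorems 1 and 2.

## 3 Rate of Convergence of the VWGA

We first collect the properties of the functions in (1).

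**Lemma 1** *On $(0,5/4]$ the function $\mu$ decreases, and*
$$\ln x<\tfrac14,\qquad x\ge\gamma,\qquad \tfrac49\le\mu<1,\qquad T'\ge\tfrac14 .$$
*For $\eta\in(0,1]$, equation (1) has exactly one root in this interval. The root is continuous and strictly increasing in $\eta$ and satisfies $\eta<\gamma(\eta)<6\eta/5$. Moreover $\gamma(\eta)/\eta\to1$ as $\eta\to0$.*

**Proof.** The function $\ln x=\ln(1+\gamma)/(2+\gamma)$ increases on $(0,5/4]$ and equals $0.2495\ldots$ at $5/4$. Since $x>1$ and $x(1)=2^{1/3}>5/4$, we have $x\ge\gamma$. Next,
$$1>\mu\ge x^{-1-\gamma}=\frac{x}{1+\gamma}\ge\frac49,\qquad \mu'=-x^{-1-\gamma}\ln x.$$
Hence
$$T'=x-1+x^{-1-\gamma}(1-\gamma\ln x)\ge\tfrac49\cdot\tfrac{11}{16}>\tfrac14 .$$
The remaining claims follow from $\mu(0+)=1$ and $\mu(6/5)=0.86\ldots>5/6$. ∎

We use two sequences $a_m$, $b_m$ in the manner of [1], [7] and [4]. The idea of improving the estimate by comparing two different residuals comes from the scalar arguments of [3] and [8].

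Let $f^i\in\mathcal A_1(\mathcal D)$, $\eta:=t\kappa(X)$, $\gamma:=\gamma(\eta)$ and $x:=x(\gamma)$. We consider an infinite realization. (If $t=1$ and only finitely many steps can be made, continue with a parameter $t'<1$ and let $t'\to1$ in the final estimate.) Give $H^N$ its usual inner product and put
$$a_m:=\|F_m\|^2,\qquad y_m:=[F_{m-1},\varphi_m],\qquad \rho_m:=\sup_{g\in\mathcal D}\|[F_m,g]\|_X,\qquad b_m:=N+\sum_{j=1}^m\|y_j\|_{X^*}.$$
Then
$$a_{m+1}=\langle F_m,F_{m+1}\rangle=a_m-|y_{m+1}|^2,\qquad t\rho_m\le\|y_{m+1}\|_X\le\rho_m .$$
In particular $\rho_m\to0$. By the definition of $\kappa(X)$,
$$\eta\rho_m(b_{m+1}-b_m)\le a_m-a_{m+1}\le\rho_m(b_{m+1}-b_m).\tag{3}$$
We also have $|\langle f^i,f^i_n\rangle|\le\rho_n$ and $|\langle y_j\varphi_j,F_n\rangle|\le\|y_j\|_{X^*}\rho_n$. Therefore
$$|\langle F_k,F_n\rangle|\le b_k\rho_n\qquad\text{for all }k,n.\tag{4}$$

Let $a(u)$ be the piecewise linear function with $a(b_m)=a_m$, and let $\rho(u):=\rho_m$ on $[b_m,b_{m+1})$. If $b_\infty:=\lim b_m$ is finite, then $a_m\to0$ by (4), and we put $a(u)=\rho(u)=0$ for $u\ge b_\infty$. The function $a$ is nonincreasing and Lipschitz on $[N,\infty)$. By (3), $\eta\rho\le-a'\le\rho$ almost everywhere.

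Theorem 4 will follow from the next two lemmas.

**Lemma 2** *For $N\le u\le v$ we have $a(u)\le(v-u)\rho(u)+u\rho(v)$.*

**Proof.** The case $u\ge b_\infty$ is trivial, so let $u\in[b_k,b_{k+1})$. If $v<b_{k+1}$, then $a(u)\le a_k\le b_k\rho_k\le u\rho(v)$.

For $n\ge k+1$, (4) and (3) give
$$u\rho_n\ge\langle F_k,F_n\rangle=a_{k+1}-\sum_{j=k+2}^n([F_k,\varphi_j],y_j)\ge a_{k+1}-\rho_k(b_n-b_{k+1})\ge a(u)-\rho_k(b_n-u).$$
This proves the claim for $v\in[b_n,b_{n+1})$. For $v\ge b_\infty$ let $n\to\infty$. ∎

**Lemma 3** *For $u\ge N$ we have $a(u)\le(1+\gamma)a_0(N/u)^\gamma$.*

**Proof.** Lemma 2 with $v=xu$ gives, almost everywhere,
$$\eta a(u)\le-(x-1)ua'(u)-ua'(xu).$$
Put $B(s):=e^{\gamma s}a(Ne^s)$, $\ell:=\ln x$ and $q:=x^{-1-\gamma}$. Since $\eta=\gamma(x-1+q)$, the last inequality becomes
$$(x-1)B'(s)+qB'(s+\ell)\le\gamma q\,(B(s+\ell)-B(s)).$$
Thus the function
$$J(s):=(x-1)B(s)+qB(s+\ell)-\gamma q\int_s^{s+\ell}B$$
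is nonincreasing for $s\ge0$. The monotonicity of $a$ and the inequality $\gamma\le x$ imply
$$\gamma q\int_s^{s+\ell}B\le\frac{1-x^{-\gamma}}xB(s)\le\frac{\gamma(x-1)}xB(s)\le(x-1)B(s).$$
So $J(s)\ge qB(s+\ell)$. The monotonicity of $a$ also gives
$$J(0)\le(x-1)a_0+qx^\gamma a(Nx)-q(x^\gamma-1)a(Nx)\le\mu(\gamma) a_0\le a_0 .$$
Hence $B\le x^{1+\gamma}a_0$ on $[\ell,\infty)$. On $[0,\ell]$ we have $B\le x^\gamma a_0$. Both bounds are at most $(1+\gamma)a_0$. ∎

**Proof of Theorem 4.** By (4), $|y_{m+1}|\ge\nu t\rho_m\ge\nu ta_m/b_m$. Therefore
$$\frac{a_{m+1}}{b_{m+1}^2}\le\frac{a_m}{b_m^2}\Big(1-\nu^2t^2\frac{a_m}{b_m^2}\Big).$$
As long as the residual is nonzero, $b_m^2/a_m$ thus grows by at least $\nu^2t^2$ at each step. Since $a_0\le N$, this and Lemma 3 give
$$\frac{a_m}N\le\Big(\frac{b_m}N\Big)^2\Big(1+\frac{m\nu^2t^2}N\Big)^{-1},\qquad \frac{a_m}N\le(1+\gamma)\Big(\frac{b_m}N\Big)^{-\gamma}.$$
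Multiply the first inequality raised to the power $\gamma$ by the square of the second. We obtain
$$a_m\le x^2N(1+m\nu^2t^2/N)^{-\alpha(\eta)}.$$
It remains to note that $x^2<e^{1/2}<2$. ∎

## 4 Lower Estimate for the VWGA

As in [6], [5] and [2], we prescribe the residuals, build the dictionary from them, and finally adjoin elements that make the initial vector sparse. The residuals themselves are obtained differently. We construct a curve for which the comparison in Lemma 2 is sharp, and we make all $N$ components follow copies of this curve by means of long orthonormal blocks of dictionary elements.

We need two lemmas. The first provides the curve.

**Lemma 4** *Let $0<\gamma\le5/4$, $x=x(\gamma)$ and $L:=1/\mu(\gamma)$. Define a symmetric kernel on $(0,\infty)^2$ by*
$$K_\gamma(u,v):=\begin{cases}u^{-\gamma}-L(v-u)u^{-1-\gamma},&u\le v\le xu,\\ Luv^{-1-\gamma},&v\ge xu.\end{cases}$$
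*There is a continuous curve $Y_\gamma$ in a real Hilbert space with $\langle Y_\gamma(u),Y_\gamma(v)\rangle=K_\gamma(u,v)$. Moreover $K_\gamma(0+,v)=0$, and*
$$\partial_uK_\gamma(u,v)=v^{-1-\gamma}\Phi(v/u),\qquad u\ne v,$$
*where $|\Phi|\le L$, $\Phi(1-)=-L$ and $\Phi(1+)=L-\gamma$. On each of the intervals $(0,1)$ and $(1,\infty)$, the function $\Phi$ is Lipschitz with an absolute constant.*

**Proof.** The kernel is continuous by the definition of $L$, and $1<L\le9/4$. Differentiation gives
$$\Phi(y)=\begin{cases}-L(xy)^{2+\gamma},&y\le1/x,\\-L,&1/x\le y<1,\\L(1+\gamma)y^{2+\gamma}-\gamma(1+L)y^{1+\gamma},&1<y\le x,\\L,&y\ge x.\end{cases}$$
The two values at $y=x$ agree because $x^{2+\gamma}=1+\gamma$ and $(1+L)x^{1+\gamma}=L(2+\gamma)$. On $(1,x)$ we have $\Phi'(y)\ge(1+\gamma)y^\gamma(2L-\gamma)>0$. All assertions about $\Phi$ follow.

It remains to prove that $K_\gamma$ is positive semidefinite. Put $\ell:=\ln x$. Then $K_\gamma(u,v)=(uv)^{-\gamma/2}\Gamma(\ln(v/u))$, where $\Gamma$ is even and
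$$\Gamma(s)=\begin{cases}(1+L)e^{\gamma s/2}-Le^{(1+\gamma/2)s},&0\le s\le\ell,\\ Le^{-(1+\gamma/2)s},&s\ge\ell.\end{cases}$$
This function is $C^1$ away from zero, and $\Gamma'(0+)=\gamma/2-L$. In the sense of distributions,
$$(1+\gamma/2)^2\Gamma-\Gamma''=(2L-\gamma)\delta_0+(1+L)(1+\gamma)e^{\gamma|s|/2}\mathbf 1_{|s|<\ell}.$$
Taking Fourier transforms, we get
$$\big((1+\gamma/2)^2+\xi^2\big)\widehat\Gamma(\xi)=2L-\gamma+2(1+L)(1+\gamma)\int_0^\ell e^{\gamma s/2}\cos\xi s\,ds .\tag{5}$$

Since $(\sin y)/y\ge-0.22$, we have $\int_0^\ell\cos\xi s\,ds\ge-0.22\,\ell$. Since $e^{\gamma\ell/2}\le e^{5/32}<1.2$, convexity gives $\int_0^\ell(e^{\gamma s/2}-1)\,ds\le0.1\,\ell$. So the integral in (5) is at least $-0.32\,\ell\ge-1/12$. The right side of (5) is therefore at least
$$2L-\tfrac54-\tfrac38(1+L)=\tfrac{13}8(L-1)>0 .$$
Thus $\widehat\Gamma$ is positive and integrable, and $\Gamma$ is positive definite. The curve $Y_\gamma$ exists, and it is continuous because $K_\gamma$ is. ∎

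The second lemma provides the coefficient vectors. We take them supported on $n$ coordinates, so that the bounds do not involve $N$.

**Lemma 5** *Let $X$ be symmetric and $1\le n\le N$. There are vectors $v_l,w_l\in\mathbb R^N$, $l=1,\dots,q$, and numbers $\sigma>0$, $\omega\ge1$ such that*
$$\|v_l\|_X=1,\qquad\|w_l\|_X=\kappa_n,$$
$$\sum_lv_lv_l^T=\sum_lv_lw_l^T=\sigma I,\qquad\sum_lw_lw_l^T=\omega\sigma I,$$
$$\omega\le\frac{2n}{n+1},\qquad\sigma\le\min(\kappa_nq,\,2n^2).$$
*Every partial sum of $\sum v_lv_l^T$ or $\sum v_lw_l^T$ has norm at most $2n^3$ as an operator on $X$.*

**Proof.** The maximum of $(w,y)(z,y)$ over $|y|=1$ equals $(|w||z|+(w,z))/2$, and it is attained on the bisector of $w$ and $z$. Consequently
$$\frac1{\kappa(X)}=\max_{\|w\|_X=\|z\|_{X^*}=1}\frac{|w||z|+(w,z)}2 .\tag{6}$$

Apply (6) to the span of $e_1,\dots,e_n$, with dual norm $\|\cdot\|_*$, and let $w^0,z$ be a maximizing pair. By symmetry and the rearrangement inequality, we may take both vectors nonnegative and nonincreasing. The product of their first coordinates is then at least $|w^0||z|/n$. So the angle $\phi$ between them satisfies $\cos\phi\ge1/n$.

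Let $v$ be the positive multiple of $w^0/|w^0|+z/|z|$ with $\|v\|_X=1$. Then
$$|v|^2/\kappa_n=(z,v)(w^0,v)\le(w^0,v)\le\|v\|_*\le|v|^2/\kappa_n .$$
Thus $w:=\kappa_nw^0$ satisfies $(v,w)=|v|^2$, and
$$\omega:=\frac{|w|^2}{|v|^2}=\frac1{\cos^2(\phi/2)}\le\frac{2n}{n+1}.$$
The coordinates of $v$ and $w^0$ lie in $[0,1]$, so $|v|^2=\kappa_n(v,w^0)\le\kappa_nn$.

Take the first $n$ columns of a Sylvester–Hadamard matrix of order $P$, where $n\le P<2n$. Apply each of its $P$ rows as a sign pattern to the pair $(v,w)$, and then apply each of the $N$ cyclic shifts of the coordinates. This gives $q=PN$ pairs $(v_l,w_l)$. Summation over the signs removes the off-diagonal entries of the three matrices. Summation over the shifts equalizes their diagonal entries. We obtain the stated identities with $\sigma=P|v|^2\le P\kappa_nn$, which also gives the bounds for $\sigma$.

For a fixed sign pattern, the sum over any set of shifts is a combination of $n^2$ partial permutation matrices with coefficients in $[-1,1]$. Such matrices are contractions on $X$. This proves the last claim. ∎

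**Proof of Theorem 5.** Throughout the proof, the constants $C$ and those in $O(\cdot)$ depend only on $A$ and $\beta$. The words "for large $k$" refer to a threshold depending only on $A$ and $\beta$. Put
$$\eta:=t\kappa(X),\qquad\gamma:=\gamma(\eta),\qquad\delta:=\beta/20\le1/40,\qquad\gamma_1:=\gamma+\delta<5/4 .$$
Let $L:=1/\mu(\gamma)$ and $L_1:=1/\mu(\gamma_1)\ge L$.

*Step 1. A scalar sequence.* Let $Y:=Y_\gamma\oplus Y_{\gamma_1}$. The second summand creates a margin that will absorb all error terms. Define
$$u_k(\xi):=k^2+\xi k^{3/2},\qquad g_k:=\int_0^1Y(u_k(\xi))\,d\xi,\qquad d_k:=g_{k-1}-g_k,$$
$$\Delta_k:=u_k(1)-u_{k-1}(1),\qquad r_k:=Lk^{-2-2\gamma}+L_1k^{-2-2\gamma_1},\qquad\lambda_k:=\gamma k^{-2-2\gamma}+\gamma_1k^{-2-2\gamma_1}.$$
For $\xi\in[0,1]$ we have
$$2k-1\le u_k(\xi)-u_{k-1}(\xi)\le\Delta_k=2k(1+O(k^{-1/2})).$$
Lemma 4 gives, for all $n\geq1$ and $k\geq2$,
$$|\langle g_n,d_k\rangle|\le r_n\Delta_k,\qquad|\langle g_n,g_k\rangle|\le2k^2r_n .\tag{7}$$
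Since $\eta L=\gamma$, Lemma 1 yields
$$\lambda_k-\eta r_k=L_1\big(T(\gamma_1)-T(\gamma)\big)k^{-2-2\gamma_1}\ge\frac\delta8k^{-2\delta}r_k .\tag{8}$$

We claim that
$$\langle g_n,d_k\rangle=k\big(\lambda_k+O(k^{-1/2}r_k)\big),\qquad n\in\{k-1,k\}.\tag{9}$$
Indeed, the contribution of $Y_\gamma$ to the left side is
$$-\int_0^1\!\!\int_0^1\!\!\int_{u_{k-1}(\xi)}^{u_k(\xi)}v^{-1-\gamma}\Phi(v/u)\,du\,d\xi\,d\xi',\qquad v=u_n(\xi').$$
Here $u$ and $v$ both equal $k^2(1+O(k^{-1/2}))$, and $u-v=(\xi-\xi')k^{3/2}+O(k)$. Exclude a strip $|\xi-\xi'|\le Ck^{-1/2}$, on which we use only $|\Phi|\le L$. Outside the strip, $-\Phi(v/u)$ equals $L+O(k^{-1/2})$ if $\xi>\xi'$, and $\gamma-L+O(k^{-1/2})$ if $\xi<\xi'$. The contribution is therefore
$$2k\cdot k^{-2-2\gamma}\big(\gamma/2+O(k^{-1/2})\big).$$
The same computation applies to $Y_{\gamma_1}$, and (9) follows.

Put
$$p_k:=\langle g_{k-1},d_k\rangle,\qquad p_k':=\langle g_k,d_k\rangle,\qquad s_k:=p_k+p'_{k-1},\qquad\theta_k:=p_k/s_k .$$
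By (8) and (9), for large $k$ these numbers are positive and
$$s_k=2k\big(\lambda_k+O(k^{-1/2}r_k)\big)\ge k\lambda_k,\qquad\theta_k=\tfrac12+O(k^{-9/20}).\tag{10}$$

*Step 2. Parameters of the blocks.* Apply Lemma 5 with $n=N_k:=\min(N,\lceil k^{1/5}\rceil)$, and denote the resulting numbers by $q_k,\sigma_k,\omega_k$. We have $1/\omega_k\ge\frac12+\frac14k^{-1/5}$. So (10) gives, for large $k$,
$$\theta_k\omega_k\le1,\qquad\tfrac13\le\theta_k\le\tfrac23 .\tag{11}$$
Define
$$\bar c_k:=t(1+k^{-1/2})r_k,\qquad R_k:=\Big\lceil\frac{s_k}{\sigma_k\bar c_k^2}\Big\rceil,\qquad S_k:=\sigma_kR_k,\qquad c_k:=(s_k/S_k)^{1/2}.$$
By (8), (10) and $r_k\le Ck^{-2}$, we have $S_k\ge s_k/\bar c_k^2\ge k^{3-2\delta}/C$. Using $\sigma_k\le2N_k^2$ we obtain
$$N_k^3/S_k=O(k^{-2}),\qquad 1/R_k=O(k^{-2}),\qquad(1-Ck^{-2})\bar c_k\le c_k\le\bar c_k .\tag{12}$$

By (2), $t\kappa_{N_k}\le\eta+Ak^{-4\delta}$. Hence
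$$\kappa_{N_k}c_k\Delta_k\le2kr_k(\eta+Ck^{-4\delta}).$$
On the other hand, (8) and (10) give
$$s_k\ge2kr_k\big(\eta+\tfrac\delta8k^{-2\delta}-Ck^{-1/2}\big).$$
So for large $k$,
$$\kappa_{N_k}c_k\Delta_k\le s_k .\tag{13}$$
Take $k_0=k_0(A,\beta)$ such that all of the above holds for $k\ge k_0$. We shall increase $k_0$ once, in Step 4.

*Step 3. The blocks.* Enlarge the space of the curve $Y$ to a Hilbert space $H_0$ by adding vectors $h_k$, $k\ge k_0$, with $\|h_k\|^2=p_k'$. We take them orthogonal to each other and to the curve. Put
$$\tilde g_k:=g_k+h_k,\qquad\psi_k:=d_k-h_k .$$
Note that $\|d_k\|^2=p_k-p_k'$. For $k>k_0$ we therefore have
$$\tilde g_{k-1}=\tilde g_k+\psi_k+h_{k-1},\qquad\|\psi_k\|^2=\theta_ks_k,\qquad\|h_{k-1}\|^2=(1-\theta_k)s_k ,\tag{14}$$
and the three summands in the first equality are mutually orthogonal.

Repeat the list from Lemma 5 consecutively $R_k$ times. This gives pairs $v_{k,l},w_{k,l}$ for $1\le l\le Q_k:=q_kR_k$. Define $z_{k,l}$ by
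$$v_{k,l}=\theta_kw_{k,l}+(1-\theta_k)z_{k,l}.$$
Then $\|z_{k,l}\|_X\le5$. We work in the Hilbert space
$$\mathcal H:=(H_0\otimes\mathbb R^N)\oplus\bigoplus_{k>k_0}\mathbb R^{Q_k}\oplus\mathbb Re_*,\qquad\|e_*\|=1 .$$

Fix $k>k_0$. Let $V,W,Z$ be the $Q_k\times N$ matrices with rows $v_{k,l},w_{k,l},z_{k,l}$, and let $U:=W-V$. By Lemma 5,
$$V^TV=W^TV=Z^TV=S_kI,\qquad U^TV=0,\qquad U^TU=(\omega_k-1)S_kI .$$
By (14), the Gram matrix of the vectors
$$\varphi^0_{k,l}:=\frac{c_k}{s_k}\big(\psi_k\otimes w_{k,l}+h_{k-1}\otimes z_{k,l}\big),\qquad1\le l\le Q_k,$$
is
$$G=\frac1{S_k}\big(\theta_kWW^T+(1-\theta_k)ZZ^T\big)=\frac1{S_k}\Big(VV^T+\frac{\theta_k}{1-\theta_k}UU^T\Big).$$
Its eigenvalues belong to $\{0,\,1,\,\theta_k(\omega_k-1)/(1-\theta_k)\}$. Thus $G\le I$ by (11). Also $GV=V$.

Let $\zeta_{k,l}\in\mathbb R^{Q_k}$ be the columns of $(I-G)^{1/2}$, and put
$$\varphi_{k,l}:=\varphi^0_{k,l}+\zeta_{k,l}.$$
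For fixed $k$ these vectors are orthonormal. We call them the $k$th block.

For $f\in H_0$ write $\Lambda f:=(f\otimes e_1,\dots,f\otimes e_N)\in\mathcal H^N$, so that $[\Lambda f,y\otimes z]=\langle f,y\rangle z$. From (14) and the orthogonality of the $h_k$ we find, for $n\ge k_0$,
$$[\Lambda\tilde g_n,\varphi_{k,l}]=\begin{cases}c_kv_{k,l},&n=k-1,\\0,&n=k,\\(c_k/s_k)\langle g_n,d_k\rangle w_{k,l},&\text{otherwise.}\end{cases}\tag{15}$$
In the third case the $X$-norm is at most $r_n$, by (7) and (13). Since $(I-G)^{1/2}V=0$ and $W^TV=Z^TV=S_kI$, we also have
$$\sum_{l=1}^{Q_k}c_kv_{k,l}\varphi_{k,l}=\Lambda(\psi_k+h_{k-1})=\Lambda\tilde g_{k-1}-\Lambda\tilde g_k .\tag{16}$$

For $n>k_0$ and $0\le j\le Q_n$ define
$$F_{n,j}:=\Lambda\tilde g_{n-1}-\sum_{l\le j}c_nv_{n,l}\varphi_{n,l}.$$
By (16), $F_{n,Q_n}=F_{n+1,0}$. By (15) and orthonormality,
$$[F_{n,j},\varphi_{n,l}]=\begin{cases}0,&l\le j,\\c_nv_{n,l},&l>j.\end{cases}\tag{17}$$
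Thus the $F_{n,j}$ are the successive residuals of $\Lambda\tilde g_{k_0}$ when the $\varphi_{n,l}$ are selected in lexicographic order. This selection is allowed by Algorithm 1 provided that every dictionary element $g$ satisfies
$$\|[F_{n,j},g]\|_X\le c_n/t .\tag{18}$$

*Step 4. The selection condition.* For elements of the $n$th block, (18) follows from (17). To treat the other blocks, put $\vartheta:=\lfloor j/q_n\rfloor/R_n\in[0,1]$. By Lemma 5, (11) and (12), each of the matrices
$$S_n^{-1}\sum_{l\le j}v_{n,l}w_{n,l}^T,\qquad S_n^{-1}\sum_{l\le j}v_{n,l}z_{n,l}^T$$
differs from $\vartheta I$ by $O(n^{-2})$ in the operator norm of $X$. Together with (14), this gives for $y\in H_0$ and $z\in\mathbb R^N$
$$\big\|[F_{n,j}-(1-\vartheta)\Lambda\tilde g_{n-1}-\vartheta\Lambda\tilde g_n,\;y\otimes z]\big\|_X\le\frac C{n^2}\big(|\langle\psi_n,y\rangle|+|\langle h_{n-1},y\rangle|\big)\|z\|_X .\tag{19}$$

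Let $k\ne n$. The vector $\zeta_{k,l}$ is orthogonal to all components of $F_{n,j}$, $\Lambda\tilde g_{n-1}$ and $\Lambda\tilde g_n$. We apply (19) to the two terms of $\varphi_{k,l}^0$. Four inner products occur:

- $|\langle\psi_n,\psi_k\rangle|=|\langle d_n,d_k\rangle|\le2r_{n-1}\Delta_k$, by (7).
- $\langle h_{n-1},\psi_k\rangle$ vanishes unless $k=n-1$, when its modulus is $p_k'\le s_k$.
- $\langle\psi_n,h_{k-1}\rangle$ vanishes unless $k=n+1$, when its modulus is $p'_{k-1}\le s_k$.
- $\langle h_{n-1},h_{k-1}\rangle=0$.

By (13), the total error is at most
$$Cn^{-2}(2r_{n-1}+c_{n-1}+5c_{n+1})=O(n^{-2}r_n).$$
Now (15) and the convexity of the norm give
$$\|[F_{n,j},\varphi_{k,l}]\|_X\le\max(r_{n-1},c_{n+1})+Cn^{-2}r_n ,$$
where $C$ does not depend on the choice of $k_0$. On the other hand,
$$r_{n-1}\le(1+C/n)\,r_n,\qquad c_{n+1}\le\Big(\frac n{n+1}\Big)^2(1+n^{-1/2})\,r_n,$$
$$c_n/t\ge(1-Cn^{-2})(1+n^{-1/2})\,r_n .$$
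After increasing $k_0=k_0(A,\beta)$, we obtain (18) for all $g=\varphi_{k,l}$. We also obtain $c_n/t\ge r_n$ for $n>k_0$.

*Step 5. The initial vector.* The index $k_0$ is now fixed. By (7), for $n>k_0$ the inner products of $\tilde g_{k_0}$ with $\tilde g_{n-1}$, $\tilde g_n$, $\psi_n$ and $h_{n-1}$ are all $O(r_n)$. (The vector $h_{k_0}$ contributes only when $n=k_0+1$.) In particular $\|\tilde g_{k_0}\|\le C$, and (19) gives
$$\|[F_{n,j},\tilde g_{k_0}\otimes e_i]\|_X\le Cr_n .$$
Hence for a small $\varepsilon=\varepsilon(A,\beta)>0$ the unit vectors
$$\chi_i^\pm:=\varepsilon\tilde g_{k_0}\otimes e_i\pm\big(1-\varepsilon^2\|\tilde g_{k_0}\|^2\big)^{1/2}e_*,\qquad i=1,\dots,N,$$
are well defined and satisfy (18).

Let $\mathcal D$ consist of all $\varphi_{k,l}$ and all $\chi_i^\pm$, and let $H$ be its closed span. Put
$$f^i:=\tfrac12(\chi_i^++\chi_i^-)=\varepsilon\tilde g_{k_0}\otimes e_i .$$
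The selection rule is invariant under scaling. So the vectors $\varepsilon F_{n,j}$ are the residuals of a realization of Algorithm 1 for $(f^1,\dots,f^N)$.

*Step 6. Counting the steps.* By Lemma 5 and (13),
$$Q_k=q_kR_k\ge\frac{S_k}{\kappa_{N_k}}=\frac{s_k}{\kappa_{N_k}c_k^2}\ge\frac{\Delta_k}{c_k}\ge\frac{k^{3+2\gamma}}C .$$
Thus at least $n^{4+2\gamma}/C$ steps have been made by the end of block $n>k_0$. By (14) and (10), the squared norm of each component at that moment is
$$\varepsilon^2\|\tilde g_n\|^2\ge\varepsilon^2\sum_{k>n}s_k\ge\varepsilon^2\gamma\sum_{k>n}k^{-1-2\gamma}\ge\frac{\varepsilon^2}2(n+1)^{-2\gamma}.$$
Given $m\ge1$, we can therefore choose $n$ with $k_0<n\le Cm^{1/(4+2\gamma)}$ such that block $n$ does not end before step $m$. The norms of the components are nonincreasing, so
$$\|f_m^i\|^2\ge c(A,\beta)\,m^{-\gamma/(2+\gamma)} .$$
Theorem 5 is proved. ∎

**Proof of Theorem 3.** For $X=\ell_\infty^n$, the maximum in (6) is attained at $w=(1,\dots,1)$, $z=e_1$. So
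$$\kappa(\ell_\infty^n)=\frac2{1+\sqrt n},$$
and (2) holds with $A=2$ and $\beta=1/2$ for every $N$. The lower estimate now follows from Theorem 5.

Since $\nu=1$, Theorem 4 gives $E_m\le2(N/t^2)^\alpha Nm^{-\alpha}$. By Lemma 1, $\alpha\le1.2\,t/\sqrt N$. Hence $\alpha\ln(N/t^2)\le2.4/e$, and $2(N/t^2)^\alpha<5$. ∎

We finish by comparing selection norms. Let $1\le p\le\infty$, $p\ne2$, and $\beta:=|1/2-1/p|$. Formula (6) gives
$$\frac2{1+N^\beta}\le\kappa(\ell_p^N)\le\frac2{N^\beta}.$$
Since $\nu^2\ge1/N$, the argument just given shows that $E_m(\ell_p^N,t)$ is of order $Nm^{-\alpha(t\kappa(\ell_p^N))}$, with constants depending only on $p$. We always have $\kappa(X)=\kappa(X^*)$. In particular, selection by the sum of the absolute values of the inner products has the same rate as selection by their maximum.

For $X=\ell_2^N$ we have $\kappa(X)=1$, and the exponent equals the scalar exponent $\alpha(t)$. This is to be expected, since the vector can then be treated as a single element of $H^N$ (compare [9]).

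No other symmetric norm has this property. Indeed, suppose that $\kappa(X)=1$. Let $\|w\|_X=1$, and let $z$ be a norming functional of $w$. Then (6) gives $|w||z|\le1=(w,z)$, so $z$ is parallel to $w$. The gradient of $\|\cdot\|_X$ is therefore radial wherever it exists. The locally Lipschitz even function $\|y\|_X/|y|$ then has zero gradient almost everywhere, so it is constant. Since $\alpha$ is strictly increasing, every non-Euclidean symmetric selection norm gives a strictly smaller exponent.

## References

[1] R.A. DeVore and V.N. Temlyakov, *Some remarks on greedy algorithms*, Advances in Comp. Math. **5** (1996), 173–187.

[2] J.M. Klusowski and J.W. Siegel, *Sharp convergence rates for matching pursuit*, IEEE Trans. Inform. Theory **71** (2025), no. 7; arXiv:2307.07679.

[3] S.V. Konyagin and V.N. Temlyakov, *Rate of convergence of pure greedy algorithm*, East J. Approx. **5** (1999), 493–499.

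[4] D. Leviatan and V.N. Temlyakov, *Simultaneous approximation by greedy algorithms*, Advances in Comp. Math. **25** (2006), 73–90.

[5] E.D. Livshits, *Lower bounds for the rate of convergence of greedy algorithms*, Izv. Math. **73** (2009), 1197–1215.

[6] E.D. Livshitz and V.N. Temlyakov, *Two lower estimates in greedy approximation*, Constructive Approximation **19** (2003), 509–523.

[7] A. Lutoborski and V.N. Temlyakov, *Vector greedy algorithms*, IMI Preprint 2002:10; J. Complexity **19** (2003), 458–473.

[8] A.V. Sil'nichenko, *Rate of convergence of greedy algorithms*, Math. Notes **76** (2004), 582–586.

[9] V.N. Temlyakov, *A remark on simultaneous greedy approximation*, East J. Approx. **10** (2004), 17–25.
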